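# Asymptotic normality without mixing in continuous-time regression models with strictly sub-Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous-time regression model is studied whose noise is strictly stationary, jointly strictly sub-Gaussian, and has a bounded spectral density. No mixing, regularity or ergodicity is assumed. We prove that the departure of such a noise from normality, summed over all time scales, is controlled by its variance. It follows that the least squares estimator of a trigonometric regression is asymptotically normal whenever the true frequencies avoid a certain Lebesgue null set. Every null set consists of exceptional frequencies for some noise, and under wide-sense stationarity alone all frequencies can be exceptional.

## 1 Introduction

Exponential bounds for the tails of the least squares estimator (l.s.e.) in nonlinear regression were obtained by Sieders and Dzhaparidze [13] for independent sub-Gaussian errors. Ivanov and Orlovskyi [9] carried them over to continuous-time models with a jointly strictly sub-Gaussian (j.s.s.-G.) noise. Their hypotheses contain no condition of weak dependence. In the stationary case they only ask that the spectral density be bounded. Their bounds make the normed l.s.e. tight, so one may ask whether its limit distribution has to be Gaussian.

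The known theorems on asymptotic normality start from an assumption on dependence. For trigonometric regression, Walker [15] treated independent errors, Hannan [6] ergodic and purely nondeterministic errors, and Ivanov et al. [8] functions of a Gaussian process.

The earlier work closest to ours is that of Peligrad and Wu [11]. They proved the central limit theorem for the Fourier transform, at almost every frequency, for a stationary ergodic sequence orthogonal to its remote past. Cohen and Conze [4] extended this result in the setting of $K$-systems. Björklund [1] obtained Fourier central limit theorems for stationary random measures of completely positive entropy. He also showed that ergodicity and a bounded continuous spectral density do not suffice. The role of strict sub-Gaussianity for sums of independent variables is discussed by Bobkov, Chistyakov and Götze [2].

We show that a strictly stationary j.s.s.-G. noise needs no assumption of this kind. The main result, Theorem 1, is a nonasymptotic bound on the error of the normal approximation, with constants that do not depend on the noise. It gives asymptotic normality of the l.s.e. for regressors with a spread spectrum, and for trigonometric regression outside a null set of frequencies.

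The proof borrows three devices. The first is the product $\prod(1+ix_j)$ of McLeish [10]. The second is the estimation of sub-Gaussian means by mutual information, as in Russo and Zou [12]. The third is the telescoping of entropy across scales, known from the entropy decrement argument of Tao [14].

Let the observations be

$$X(t)=a(t,\theta)+\varepsilon(t),\qquad t\in[0,T].\tag{1}$$

Here $\theta$ lies in an open bounded convex set $\Theta\subset\mathbb R^q$ with closure $\Theta^c$, and $a$ is continuous on $\mathbb R_+\times\Theta^c$.

**N1.** The process $\varepsilon=\{\varepsilon(t),\,t\in\mathbb R\}$ is real, centred, and continuous both in mean square and almost surely.

**Definition 1.** An l.s.e. is a random vector $\theta_T\in\Theta^c$ that minimizes $\int_0^T[X(t)-a(t,\tau)]^2dt$ over $\tau\in\Theta^c$.

Integrals without limits are over $\mathbb R$, and $\hat h(\mu)=\int e^{i\mu t}h(t)\,dt$. We write $\|\cdot\|$ for the Euclidean norm and the norm of $L_2(\mathbb R)$, and $\|\cdot\|_p$ for the norm of $L_p(\Omega)$. The positive constants $C,c$ may change from line to line.

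Section 2 contains the normal approximation for linear functionals of the noise. Section 3 applies it to the l.s.e. The examples of Section 4 show that strict stationarity is needed and that the description of the exceptional set cannot be improved.

## 2 Normal approximation for a stationary jointly strictly sub-Gaussian noise

**Definition 2** (see [3]). A random vector $x\in\mathbb R^n$ is strictly sub-Gaussian (s.s.-G.) if it is centred, square integrable, and

$$Ee^{\langle u,x\rangle}\le\exp\{\tfrac12E\langle u,x\rangle^2\},\qquad u\in\mathbb R^n.$$

A process is j.s.s.-G. if all its finite-dimensional vectors are s.s.-G.

**N2.** The process $\varepsilon$ is j.s.s.-G.

**N3.** The process $\varepsilon$ is stationary in the wide sense, with covariance function $B$ and even spectral density $f$, and $0<f_0=\sup f<\infty$.

**N4.** The process $\varepsilon$ is strictly stationary.

Conditions **N1**–**N3** are those of [9]. Put $d_0=2\pi f_0$. For a compactly supported $h\in L_2(\mathbb R)$ let $I(h)=\int h(t)\varepsilon(t)\,dt$. Then

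$$E|I(h)|^2=\int|\hat h|^2f\,d\mu\le d_0\|h\|^2.\tag{2}$$

For real $h$ the variable $I(h)$ is a mean-square limit of linear combinations of values of $\varepsilon$. By the Fatou lemma it is s.s.-G. (compare [9, Lemma 1]). We measure its distance from normality by

$$\Delta(h)=\bigl|Ee^{iI(h)}-\exp\{-\tfrac12EI^2(h)\}\bigr|.$$

The first inequality of the next lemma is standard (see [7]). The second is the point at which strictness is essential.

**Lemma 1.** *Let $x\in\mathbb R^n$ be s.s.-G. with covariance matrix $\Sigma$. If $s\ge0$ and $\mathbb I-s\Sigma$ is positive definite, then $Ee^{s\|x\|^2/2}\le\det(\mathbb I-s\Sigma)^{-1/2}$. Moreover, $\operatorname{Var}\|x\|^2\le2\operatorname{Tr}\Sigma^2$.*

*Proof.* Let $G$ be a standard Gaussian vector independent of $x$. Then

$$Ee^{s\|x\|^2/2}=Ee^{\sqrt s\langle G,x\rangle}\le Ee^{s\langle\Sigma G,G\rangle/2}=\det(\mathbb I-s\Sigma)^{-1/2}.$$

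Take logarithms and expand as $s\downarrow0$:

$$\frac s2\operatorname{Tr}\Sigma+\frac{s^2}8\operatorname{Var}\|x\|^2\le\frac s2\operatorname{Tr}\Sigma+\frac{s^2}4\operatorname{Tr}\Sigma^2+O(s^3).$$

The linear terms cancel, which gives the second inequality. ∎

Let $n=2^m$. For $1\le l\le m$ let $\mathcal D_l$ be the partition of $\{1,\dots,n\}$ into $2^l$ consecutive blocks of equal size. For a block $A$ put $x_A=\sum_{j\in A}x_j$, and define

$$\rho_l^2=\sum_{A\in\mathcal D_l}\bigl\|E(x_A\mid x_j,\ j<\min A)\bigr\|_2^2 .$$

**Lemma 2.** *Let $x\in\mathbb R^n$ be s.s.-G. with covariance matrix $\Sigma\le(\kappa/n)\mathbb I$, and let $\sigma=x_1+\dots+x_n$. Then*

$$\bigl|Ee^{i\sigma}-e^{-E\sigma^2/2}\bigr|\le C\Bigl(2^{-m/2}+\sum_{l=1}^m\rho_l\Bigr),$$

*where $C$ depends only on $\kappa$.*

*Proof.* The left-hand side is at most 2, so we may assume $n\ge8\kappa$. Put $V=\|x\|^2$ and $V_A=\sum_{j\in A}x_j^2$. We have $EV\le\kappa$. Lemma 1 and the usual moment bounds for sub-Gaussian variables give

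$$Ee^{2V}\le e^{4\kappa},\qquad\operatorname{Var}V\le\frac{2\kappa^2}n,\qquad\|x_A\|_8\le C\Bigl(\frac{|A|}n\Bigr)^{1/2},\qquad\|V_A\|_4\le C\frac{|A|}n.\tag{3}$$

Let $Z_0=1$ and $Z_j=Z_{j-1}(1+ix_j)$, so that $|Z_j|\le e^{V/2}$. For real $y$, differentiation shows that

$$|\ln(1+iy)-iy|\le y^2/2,\qquad|\ln(1+iy)-iy-y^2/2|\le|y|^3/3.\tag{4}$$

We also use the inequality $|e^z-e^w|\le|z-w|\max(|e^z|,|e^w|)$. With the second bound in (4) it gives

$$|Z_n-e^{i\sigma+EV/2}|\le\Bigl(\frac12|V-EV|+\frac13\sum_j|x_j|^3\Bigr)e^{(V+\kappa)/2}.$$

Hence, by (3) and the Cauchy–Schwarz inequality,

$$|EZ_n-e^{EV/2}Ee^{i\sigma}|\le Cn^{-1/2}.\tag{5}$$

For a block $A$ let $\delta_AZ=\sum_{j\in A}(Z_j-Z_{j-1})$. The first bound in (4) gives $|\delta_AZ|\le e^{V/2}(|x_A|+V_A/2)$. By (3),

$$\|\delta_AZ\|_2+\|x_A\|_2\le C2^{-l/2},\qquad A\in\mathcal D_l.\tag{6}$$

Call $(A,A')$ a pair of level $l$ if $A,A'\in\mathcal D_l$ are the left and right halves of one block of the preceding level (of the whole set, if $l=1$). For any $j<j'$ there is exactly one pair with $j\in A$ and $j'\in A'$. Since $Z_n=1+i\sum_jZ_{j-1}x_j$, we obtain

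$$Z_n=1+i\sigma+i\sum_{(A,A')}(\delta_AZ)\,x_{A'},\qquad\sigma^2=V+2\sum_{(A,A')}x_Ax_{A'}.$$

Take expectations, and replace each $x_{A'}$ by its conditional expectation given the coordinates preceding $A'$. There are $2^{l-1}$ pairs of level $l$. By (6) and the Cauchy–Schwarz inequality they contribute at most $C\rho_l$ to either sum. Thus

$$|EZ_n-1|+|E\sigma^2-EV|\le C\sum_{l=1}^m\rho_l.$$

Together with (5) this proves the lemma. ∎

The numbers $\rho_l$ vanish for martingale differences. Letting $m\to\infty$ in Lemma 2, applied to integrals of step functions, we see that a j.s.s.-G. martingale $\xi$ with $E(\xi(t)-\xi(s))^2=|t-s|$ has the increments of a Wiener process. So a non-Gaussian linear noise of the type considered in [9] is never driven by a martingale, and $\rho_l$ must be bounded by other means.

To do this we observe $\varepsilon$ through an auxiliary white noise. Let $W$ be a two-sided Wiener process independent of $\varepsilon$. For real compactly supported $h\in L_2(\mathbb R)$ put

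$$Y(h)=I(h)+d_0^{1/2}\int h\,dW.$$

The map $Y$ is linear, each $Y(h)$ is s.s.-G., and

$$EY^2(h)=EI^2(h)+d_0\|h\|^2\le2d_0\|h\|^2.\tag{7}$$

Let $Y_a^b$ denote the continuous path $t\mapsto Y(\mathbf 1_{[a,a+t]})$, $0\le t\le b-a$. For $S>0$ define the predictor

$$\varepsilon_S(t)=E\bigl(\varepsilon(t)\mid Y_{-S}^0\bigr).$$

It is continuous in mean square, and we take a measurable version. If $h$ is supported in $[0,L]$, then $E(Y(h)\mid Y_{-S}^0)=\int_0^Lh\,\varepsilon_S\,dt$. Put

$$\Pi(S,L)=\frac1L\int_0^LE\varepsilon_S^2(t)\,dt.$$

**Lemma 3.** *Under conditions **N1**–**N4**, for every $l\ge1$,*

$$\sum_{k\in\mathbb Z}\Pi(2^k,2^{k-l})\le2(l+2)B(0).$$

*Proof.* We use the convexity of relative entropy, its chain rule, and the Donsker–Varadhan inequality (see [5]).

Let $\mathcal I(S,L)$ be the mutual information of $Y_{-S}^0$ and $Y_0^L$. Let $e_1,e_2,\dots$ be the Haar basis of $L_2[0,L]$, and put $y_j=E(Y(e_j)\mid Y_{-S}^0)=\int_0^Le_j\varepsilon_S\,dt$. Consider

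$$F=\frac1{2d_0}\sum_{j\le N}\Bigl(y_jY(e_j)-\frac12y_j^2\Bigr).$$

Here $y_j$ is a function of $Y_{-S}^0$ and $Y(e_j)$ is a function of $Y_0^L$. Under the product of the laws of these two paths, the mean of $e^F$ is at most 1, by (7) and the s.s.-G. property. The Donsker–Varadhan inequality therefore gives, under the joint law,

$$\frac1{4d_0}\sum_{j\le N}Ey_j^2=EF\le\mathcal I(S,L).$$

Letting $N\to\infty$, we get

$$\Pi(S,L)\le4d_0\,\mathcal I(S,L)/L.\tag{8}$$

Let $D(T)$ be the relative entropy of the law of $Y_0^T$ with respect to the law of $d_0^{1/2}W$ on $[0,T]$. Convexity and the Cameron–Martin formula give

$$0\le D(T)\le\frac1{2d_0}E\int_0^T\varepsilon^2(t)\,dt=\frac{B(0)T}{2d_0}.$$

The reference process has independent increments. So the chain rule and **N4** give

$$\mathcal I(S,L)=D(S+L)-D(S)-D(L).$$

Now take $S=2^k$, $M=2^l$ and $L=S/M$. Since $\mathcal I$ is nondecreasing in its first argument,

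$$M\,\mathcal I(S,L)\le\sum_{j=M}^{2M-1}\mathcal I(jL,L)=D(2S)-D(S)-MD(L).$$

With $\gamma_k=2^{-k}D(2^k)$ this reads

$$\mathcal I(S,L)/L\le(\gamma_{k+1}-\gamma_k)+(\gamma_{k+1}-\gamma_{k-l}).$$

Over any finite interval of values of $k$ the right-hand side telescopes to at most $(l+2)\sup\gamma_k\le(l+2)B(0)/(2d_0)$. It remains to apply (8). ∎

We can now prove the main result. The function $r_k$ below plays the part of the portion of the spectrum that may be non-Gaussian at the time scale $2^k$. Recall that $B(0)=\int f\,d\mu$.

**Theorem 1.** *Under conditions **N1**–**N4** there exist even functions $r_k$, $k\in\mathbb Z$, such that*

$$0\le r_k\le f_0,\qquad\sum_{k\in\mathbb Z}\int r_k(\mu)\,d\mu\le8B(0),\tag{9}$$

*with the following property. If a real measurable function $h$ is supported in $[0,2^k]$ and $|h|\le K(d_02^k)^{-1/2}$, then*

$$\Delta(h)\le C\,\delta\ln^2(2+1/\delta),\qquad\delta^2=\int|\hat h(\mu)|^2r_k(\mu)\,d\mu.\tag{10}$$

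*The constant $C$ depends only on $K$, and the bound is read as $0$ when $\delta=0$.*

*Proof.* For $k\in\mathbb Z$ and $l\ge1$ put $S=2^{k+1}$, $L=2^{-l}S$, and

$$r_{k,l}(\mu)=\frac1{2\pi L}E\Bigl|\int_0^Le^{i\mu t}\varepsilon_S(t)\,dt\Bigr|^2,\qquad r_k=\sum_{l\ge1}p_l\,r_{k,l},\qquad p_l=\frac4{l(l+1)(l+2)}.$$

Jensen's inequality and (2) give $r_{k,l}\le f_0$. The Plancherel identity gives $\int r_{k,l}\,d\mu=\Pi(S,L)$. Since $\sum p_l=1$ and $\sum(l+2)p_l=4$, Lemma 3 yields (9).

For $u\in[0,2^k]$ let $h_u=h(\cdot-u)$. This function is supported in $[0,S]$, and $\Delta(h_u)=\Delta(h)$ by **N4**. Fix $m\ge1$, let $n=2^m$, and set

$$x_j=Y\bigl(h_u\mathbf 1_{[(j-1)S/n,\,jS/n]}\bigr),\qquad j=1,\dots,n.$$

By (7), Lemma 2 applies with $\kappa=4K^2$ and $\sigma=Y(h_u)$. The independent Gaussian part of $Y(h_u)$ has variance $d_0\|h\|^2\le K^2$. Therefore

$$\Delta(h)=e^{d_0\|h\|^2/2}\bigl|Ee^{i\sigma}-e^{-E\sigma^2/2}\bigr|\le C\Bigl(2^{-m/2}+\sum_{l=1}^m\rho_l(u)\Bigr).\tag{11}$$

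A block of level $l$ corresponds to a time interval $[jL,(j+1)L]\subset[0,S]$. The coordinates preceding it are measurable with respect to $Y_{jL-S}^{jL}$. By Jensen's inequality and **N4**,

$$\rho_l^2(u)\le\sum_{j\in\mathbb Z}E\Bigl(\int_0^Lh(t+jL-u)\,\varepsilon_S(t)\,dt\Bigr)^2.$$

The right-hand side has period $L$ in $u$, and $2^k$ is a multiple of $L$. Averaging and using the Plancherel identity, we get

$$2^{-k}\int_0^{2^k}\rho_l^2(u)\,du\le\frac1LE\int\Bigl(\int_0^Lh(t-u)\,\varepsilon_S(t)\,dt\Bigr)^2du=\int|\hat h|^2r_{k,l}\,d\mu.$$

Now average (11) over $u$. Apply the Cauchy–Schwarz inequality first in $u$ and then in $l$, noting that $\sum_{l\le m}p_l^{-1}\le2m^4$. This gives

$$\Delta(h)\le C(2^{-m/2}+m^2\delta),\qquad m\ge1.$$

Take $m=\lceil2\log_2(2+1/\delta)\rceil$ if $\delta>0$, and let $m\to\infty$ if $\delta=0$. ∎

The following consequence does not involve the functions $r_k$.

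**Corollary 1.** *Assume **N1**–**N4**. For $k\in\mathbb Z$ let $g_k$ be any complex measurable function supported in $[0,2^k]$ with $|g_k|\le(d_02^k)^{-1/2}$. Put*

$$\Delta_k(\lambda)=\sup_{z\in\mathbb C,\ |z|\le K}\Delta\bigl(\operatorname{Re}(z\,g_k\,e^{i\lambda\,\cdot})\bigr).$$

*Then for every $p>2$*

$$\sum_{k\in\mathbb Z}\int\Delta_k^p(\lambda)\,d\lambda\le C(K,p)\,\frac{B(0)}{f_0}.\tag{12}$$

*Proof.* In Theorem 1 we always have $\delta^2\le d_0\|h\|^2\le K^2$. Hence $\Delta^p(h)\le C(K,p)\delta^2$. For $h=\operatorname{Re}(zg_ke^{i\lambda\cdot})$,

$$|\hat h(\mu)|^2\le\tfrac12K^2\bigl(|\hat g_k(\lambda+\mu)|^2+|\hat g_k(\lambda-\mu)|^2\bigr).$$

The right-hand side does not depend on $z$, and its integral in $\lambda$ is at most $K^2/f_0$. Now use (9). ∎

We do not know whether the logarithm in (10) can be removed, or whether the range $p>2$ is the best possible.

For $T>0$ let $k(T)$ be the integer $k$ with $2^{k-1}<T\le2^k$.

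**Theorem 2.** *Under conditions **N1**–**N4** there is a Lebesgue null set $\mathcal E\subset(0,\infty)$, depending only on the noise, with the following property. Let $\varphi_1,\dots,\varphi_N\in(0,\infty)\setminus\mathcal E$ be distinct. Let $w_1,\dots,w_N$ be bounded complex measurable functions supported in $[0,1]$, and put*

$$h_T(t)=T^{-1/2}\operatorname{Re}\sum_{j=1}^Nw_j(t/T)e^{i\varphi_jt}.\tag{13}$$

*Then, as $T\to\infty$, $I(h_T)$ converges in distribution to the centred normal law with variance $\pi\sum_jf(\varphi_j)\|w_j\|^2$.*

*Proof.* By (9), for every $n\ge1$,

$$\int\sum_k\int_{-n}^nr_k(\lambda+2^{-k}x)\,dx\,d\lambda\le16nB(0).$$

Let $\mathcal E$ consist of those $\lambda>0$ at which the inner series diverges for some $n$, together with those that are not Lebesgue points of $f$. This is a null set. If $|\lambda|\in(0,\infty)\setminus\mathcal E$, then

$$r_{k(T)}(\lambda+x/T)\to0,\qquad f(\lambda+x/T)\to f(\lambda)\tag{14}$$

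as functions of $x$, in $L_1$ of every bounded interval.

We have

$$\hat h_T(\mu)=\frac{\sqrt T}2\sum_{j=1}^N\Bigl(\hat w_j\bigl(T(\varphi_j+\mu)\bigr)+\overline{\hat w_j\bigl(T(\varphi_j-\mu)\bigr)}\Bigr).$$

Each of these $2N$ terms has squared $L_2$-norm $\frac\pi2\|w_j\|^2$. They concentrate at the distinct points $\mp\varphi_j$, so their pairwise products tend to zero in $L_1$. In the squared terms substitute $x=T(\varphi_j\pm\mu)$. Since $f$ and $r_k$ are bounded by $f_0$ and $|\hat w_j|^2$ is integrable, (14) gives

$$\int|\hat h_T|^2r_{k(T)}\,d\mu\to0,\qquad EI^2(h_T)=\int|\hat h_T|^2f\,d\mu\to\pi\sum_jf(\varphi_j)\|w_j\|^2.$$

By Theorem 1, $\Delta(uh_T)\to0$ for every real $u$. Hence the characteristic functions converge to the required limit. ∎

Strictness in **N2** cannot be dropped. Multiply a stationary Gaussian process by an independent, bounded, nonconstant positive amplitude. The result is jointly sub-Gaussian, but its limits are scale mixtures of normal laws.

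## 3 Asymptotic normality of the least squares estimator

Let $s_T=\operatorname{diag}(s_{jT})$ be a norming matrix with $s_{jT}\ge T^{1/2}$. Put

$$b_T(t,v)=a(t,\theta+T^{1/2}s_T^{-1}v),\qquad v\in T^{-1/2}s_T(\Theta^c-\theta),$$

$$g_T(t)=T^{-1/2}\nabla b_T(t,0)\mathbf 1_{[0,T]}(t)=s_T^{-1}\nabla a(t,\theta)\mathbf 1_{[0,T]}(t).$$

Gradients are taken in the second argument.

**R1.** For each $t$ the function $a(t,\cdot)$ is of class $C^3$ near $\Theta^c$. The derivatives of $b_T$ in $v$ of orders 1, 2 and 3 are bounded uniformly in $T\ge1$, $t\in[0,T]$ and $v$. The matrices $J_T=\int g_Tg_T'\,dt$ converge to a positive definite matrix $J$.

**R2.** There are $c,\nu>0$ such that, for $T>T_0$ and all $u\in s_T(\Theta^c-\theta)$ with $\|u\|\ge1$,

$$\Phi_T(u):=\int_0^T\bigl(a(t,\theta+s_T^{-1}u)-a(t,\theta)\bigr)^2dt\ge c\|u\|^\nu.$$

The next lemma is the usual linearization. It does not need **N4**.

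**Lemma 4.** *Under conditions **N1**–**N3**, **R1** and **R2**, each moment of $\|s_T(\theta_T-\theta)\|$ stays bounded as $T\to\infty$, and*

$$s_T(\theta_T-\theta)=J^{-1}I(g_T)+o_P(1).\tag{15}$$

*Proof.* Let $d_T$ be the diagonal matrix with entries $d_{jT}=(\int_0^T(\partial_ja(t,\theta))^2dt)^{1/2}$. We use the following case of [9, Theorem 1 and Corollary 1]. Assume **N1**–**N3**. Suppose that for large $T$ the integral

$$\int_0^T\bigl(a(t,\theta+d_T^{-1}u)-a(t,\theta+d_T^{-1}\tilde u)\bigr)^2dt$$

is at most $C\|u-\tilde u\|^2$, and is at least $c\|u\|^\nu$ when $\tilde u=0$ and $\|u\|$ is large. Then there are $B_0,b_0>0$ such that, for all large $T$ and $R$,

$$P\{\|d_T(\theta_T-\theta)\|\ge R\}\le B_0\exp\{-b_0R^\nu\}.$$

Since $d_{jT}^2=s_{jT}^2(J_T)_{jj}$, the normings $d_T$ and $s_T$ are equivalent. The upper bound on the integral follows from **R1** and the lower bound from **R2**. This proves the statement on moments.

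In particular, $v_T=T^{-1/2}s_T(\theta_T-\theta)=O_P(T^{-1/2})$, and $\theta_T\in\Theta$ with probability tending to one. On this event

$$T^{-1/2}\int_0^T\bigl(\varepsilon(t)+b_T(t,0)-b_T(t,v_T)\bigr)\nabla b_T(t,v_T)\,dt=0.$$

By Taylor's formula and **R1**, the left-hand side equals

$$I(g_T)+H_Tv_T-J_TT^{1/2}v_T+O\Bigl(\|v_T\|^2\Bigl(T^{1/2}+T^{-1/2}\int_0^T|\varepsilon(t)|\,dt\Bigr)\Bigr),$$

where $H_T=T^{-1/2}\int_0^T\varepsilon(t)\nabla^2b_T(t,0)\,dt$. By (2), $H_T=O_P(1)$. So the second and fourth terms are $O_P(T^{-1/2})$, and (15) follows. ∎

We first consider regression functions whose gradient has a spread spectrum. For them no noise is exceptional.

**R3.** $\displaystyle\lim_{M\to\infty}\limsup_{T\to\infty}\int\bigl(\|\hat g_T(\mu)\|^2-M\bigr)_+d\mu=0.$

For instance, **R1**–**R3** hold with $s_T=T^{1/2}$ for $a(t,\tau)=\tau\,\epsilon_{\lfloor t\rfloor}\sin\pi t$, where $(\epsilon_n)$ is the Rudin–Shapiro sequence of signs. In that case $\hat g_T$ is uniformly bounded.

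**Theorem 3.** *Assume **N1**–**N4** and **R1**–**R3**. Let $T\to\infty$ along any sequence on which the covariance matrix of $I(g_T)$ has a limit $\Sigma$. Then $s_T(\theta_T-\theta)$ converges to $N(0,J^{-1}\Sigma J^{-1})$ in distribution and with all moments.*

*Proof.* For $y\in\mathbb R^q$ put $h_T=\langle y,g_T\rangle$. By **R1**, Theorem 1 applies with $k=k(T)$ and with $K$ independent of $T$. For every $M$,

$$\int|\hat h_T|^2r_k\,d\mu\le\|y\|^2\Bigl(M\int r_k\,d\mu+f_0\int\bigl(\|\hat g_T\|^2-M\bigr)_+d\mu\Bigr).$$

By (9) and **R3** the left-hand side tends to zero. So $\Delta(h_T)\to0$ for every $y$, and $I(g_T)$ converges in distribution to $N(0,\Sigma)$. Now apply Lemma 4. ∎

At the opposite extreme is the trigonometric regression

$$a(t,\theta)=\sum_{j=1}^N(\alpha_j\cos\varphi_jt+\beta_j\sin\varphi_jt),\qquad\theta=(\alpha_j,\beta_j,\varphi_j)_{j=1}^N.\tag{16}$$

We assume that $\Theta^c$ lies in the set $\{0<\varphi_1<\dots<\varphi_N\}$, and that $\alpha_j^2+\beta_j^2>0$ at the true value for every $j$. The matrix $s_T$ consists of $N$ blocks $\operatorname{diag}(T^{1/2},T^{1/2},T^{3/2})$.

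**Theorem 4.** *The function (16) satisfies **R1** and **R2**. Suppose that **N1**–**N4** hold and that no true frequency belongs to the null set $\mathcal E$ of Theorem 2. Then $s_T(\theta_T-\theta)$ converges, in distribution and with all moments, to a centred normal vector. Its covariance matrix is block diagonal, with blocks*

$$\frac{4\pi f(\varphi_j)}{\alpha_j^2+\beta_j^2}\begin{pmatrix}\alpha_j^2+4\beta_j^2&-3\alpha_j\beta_j&-6\beta_j\\-3\alpha_j\beta_j&4\alpha_j^2+\beta_j^2&6\alpha_j\\-6\beta_j&6\alpha_j&12\end{pmatrix}.\tag{17}$$

*Proof.* The coordinates of $v$ are the increments of the amplitudes and $T$ times the increments of the frequencies. So the derivatives in **R1** are bounded. Direct integration shows that $J_T\to J$, where $J$ is block diagonal with the positive definite blocks

$$J_j=\begin{pmatrix}1/2&0&\beta_j/4\\0&1/2&-\alpha_j/4\\\beta_j/4&-\alpha_j/4&(\alpha_j^2+\beta_j^2)/6\end{pmatrix}.$$

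To check **R2**, put $\phi_T(v)=T^{-1}\Phi_T(T^{1/2}v)$. By **R1** and Taylor's formula there is $\eta>0$ such that $\phi_T(v)\ge c\|v\|^2$ for $\|v\|\le\eta$ and large $T$. We claim that $\phi_T(v)\ge c$ for $\|v\|\ge\eta$ and large $T$.

Suppose not. Then $\phi_T(v^T)\to0$ along some sequence $T\to\infty$, with $\|v^T\|\ge\eta$. Write $a(t,\theta)=\operatorname{Re}\sum_jc_je^{i\varphi_jt}$ with $c_j=\alpha_j-i\beta_j$. Let $c_j^T$ and $\varphi_j^T$ be the amplitudes and frequencies that correspond to $v^T$. Passing to a subsequence, we may assume that

$$c_j^T\to c_j^*,\qquad T(\varphi_j^T-\varphi_n)\to z_{nj}\in[-\infty,\infty]\quad\text{for all } j,n.$$

Multiply $b_T(t,v^T)-b_T(t,0)$ by $2T^{-1}e^{-i\varphi_nt}$ and integrate over $[0,xT]$. The result tends to zero by the Cauchy–Schwarz inequality. Hence

$$\sum_{j:\,|z_{nj}|<\infty}c_j^*\int_0^xe^{iz_{nj}y}\,dy=c_nx,\qquad0\le x\le1.$$

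The frequencies are uniformly separated on the compact set $\Theta^c$, so the sum has at most one term. Since $c_n\ne0$, it has exactly one, say $j=j(n)$. Differentiating in $x$ gives $z_{nj}=0$ and $c_j^*=c_n$. The map $n\mapsto j(n)$ is strictly increasing, so $j(n)=n$. Thus $v^T\to0$, a contradiction.

Consequently $\Phi_T(u)\ge c\min(\|u\|^2,T)$. As $\|u\|\le CT^{3/2}$, condition **R2** holds with $\nu=2/3$.

Let $y=(y_1,\dots,y_N)$ with $y_j\in\mathbb R^3$. The function $\langle y,g_T\rangle$ has the form (13) with

$$w_j(x)=y_{j1}-iy_{j2}+y_{j3}(\beta_j+i\alpha_j)x,\quad0\le x\le1,\qquad\|w_j\|^2=2\langle J_jy_j,y_j\rangle.$$

By Theorem 2, $I(g_T)$ is asymptotically normal with covariance blocks $2\pi f(\varphi_j)J_j$. Lemma 4 gives the assertion with blocks $2\pi f(\varphi_j)J_j^{-1}$, and these are the matrices (17). ∎

## 4 Two examples

Both examples use one construction. Let $\eta_\iota$ be countably many independent symmetric signs. Let $z_\iota$ be real linear functionals on real $L_2(\mathbb R)$, possibly random but independent of the signs, such that $\sum_\iota z_\iota^2(g)=\|g\|^2$ for all $g$. Put

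$$\xi(g)=\sum_\iota\eta_\iota z_\iota(g),\qquad\varepsilon(t)=\xi\bigl(e^{-(t-\cdot)}\mathbf 1_{(-\infty,t]}\bigr).\tag{18}$$

We have $E\xi^2(g)=\|g\|^2$, and $Ee^{\xi(g)}\le e^{\|g\|^2/2}$ because $\cosh y\le e^{y^2/2}$. Hence $\varepsilon$ is j.s.s.-G., with

$$B(t)=\tfrac12e^{-|t|},\qquad f(\mu)=\frac1{2\pi(1+\mu^2)}.$$

Also $E(\varepsilon(t)-\varepsilon(s))^4\le C|t-s|^2$, so $\varepsilon$ has a continuous modification. Thus **N1**–**N3** hold.

For $\lambda\ge0$ put

$$g_{\lambda,T}(t)=T^{-1/2}\cos\lambda t\ \mathbf 1_{[0,T]}(t),\qquad h_{\lambda,T}(t)=T^{-1/2}(\cos\lambda t+\lambda\sin\lambda t)\mathbf 1_{[0,T]}(t).$$

Integrating the kernel in (18) gives

$$I(h_{\lambda,T})=\xi(g_{\lambda,T})-T^{-1/2}\bigl(\varepsilon(T)\cos\lambda T-\varepsilon(0)\bigr).$$

We have $\|g_{\lambda,T}\|\le1$, and $0<\cos y\le\exp\{-y^2/2-y^4/12\}$ for $|y|\le1$. Since $Ee^{i\xi(g)}=E\prod_\iota\cos z_\iota(g)$, it follows that

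$$\Delta(h_{\lambda,T})\ge e^{-1/2}E\Bigl(1-\exp\Bigl\{-\frac1{12}\sum_\iota z_\iota^4(g_{\lambda,T})\Bigr\}\Bigr)-CT^{-1/2},\tag{19}$$

with an absolute constant $C$.

Suppose that $\lambda$ is a true frequency in (16). Then $h_{\lambda,T}$ is a fixed linear combination of the coordinates of $g_T$. If the normed l.s.e. had a normal limit along some sequence, then by (15) so would $I(h_{\lambda,T})$. Its mean and variance would converge as well, because its moments are bounded. Hence $\Delta(h_{\lambda,T})$ would tend to zero. So a positive lower bound in (19) rules out asymptotic normality.

**Example 4.1.** *Under **N1**–**N3** alone, asymptotic normality can fail at every frequency.*

Take the real trigonometric orthonormal bases of the intervals $[2^k,2^{k+1})$, $k\in\mathbb Z$, together with their reflections in the origin. Let $z_\iota(g)$ be the coefficients of $g$ in the resulting basis of $L_2(\mathbb R)$. Then $\xi$ is an Itô–Nisio series with Bernoulli coefficients, of exactly the kind proposed in [9, Example 4.2].

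Fix $\lambda>0$. For large $T$ choose $L=2^k$ with $2L\le T<4L$, and an integer $n\ge1$ with $|\lambda-2\pi n/L|\le\pi/L$. Consider the two coefficients of $g_{\lambda,T}$ at the frequency $2\pi n/L$ on $[L,2L)$. The sum of their squares is

$$\frac2{LT}\Bigl|\int_L^{2L}e^{-2\pi int/L}\cos\lambda t\,dt\Bigr|^2\ge\frac2{LT}\Bigl(\frac L\pi-\frac1\lambda\Bigr)^2\ge\frac1{2\pi^2}-o(1).$$

By (19), $\liminf_{T\to\infty}\Delta(h_{\lambda,T})>0$. Therefore, whatever the true parameter in (16), the normed l.s.e. has no normal limit along any sequence $T\to\infty$.

**Example 4.2.** *For every Lebesgue null set $\mathcal N\subset(0,\infty)$ there is a noise satisfying **N1**–**N4** for which the l.s.e. in (16) is not asymptotically normal whenever a true frequency lies in $\mathcal N$.*

We build a family of half-open dyadic intervals of frequencies, generation by generation. Generation zero consists of the intervals $[n,n+1)$, $n\ge0$. Given an interval $\omega$ of the family, cover $\mathcal N\cap\omega$ by disjoint dyadic subintervals of $\omega$ of total length at most $|\omega|/2$. Put these subintervals in the next generation, and let $F_\omega$ be the part of $\omega$ that they leave uncovered.

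Then $|F_\omega|\ge|\omega|/2$, and the sets $F_\omega$ partition $[0,\infty)$ up to a null set. Each point of $\mathcal N$ lies in arbitrarily short intervals of the family.

Let $U_\omega$ be independent and uniform on $[0,1]$. For $n\in\mathbb Z$ put

$$t_{\omega,n}=\frac{2\pi(n+U_\omega)}{|\omega|},\qquad\zeta_{\omega,n}(g)=(\pi|\omega|)^{-1/2}\int_{F_\omega}\hat g(\mu)e^{-i\mu t_{\omega,n}}\,d\mu.$$

Parseval's identity on each $\omega$ gives

$$\sum_{\omega,n}|\zeta_{\omega,n}(g)|^2=\frac1\pi\int_0^\infty|\hat g|^2d\mu=\|g\|^2.$$

So the real and imaginary parts of the $\zeta_{\omega,n}$ may be taken as the functionals $z_\iota$ in (18).

Replacing $g$ by $g(\cdot-s)$ has the same effect as translating every lattice $\{t_{\omega,n},\,n\in\mathbb Z\}$ by $-s$. The joint law of these lattices, marked with their independent signs, is translation invariant. Hence **N4** holds.

Let $\lambda\in\omega$, $\lambda>0$, and $T=1/|\omega|$. For $\mu\ge0$,

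$$\Bigl|\hat g_{\lambda,T}(\mu)-\frac1{2\sqrt T}\int_0^Te^{i(\mu-\lambda)t}\,dt\Bigr|\le\frac1{\lambda\sqrt T}.$$

With probability $1/(2\pi)$ we have $t_{\omega,0}\in[0,T]$. On this event $|(\mu-\lambda)(t-t_{\omega,0})|\le1$ for all $\mu\in\omega$ and $t\in[0,T]$. Taking the real part of $e^{i\lambda t_{\omega,0}}\zeta_{\omega,0}$ and using $\cos1>1/2$, we obtain

$$|\zeta_{\omega,0}(g_{\lambda,T})|\ge\frac1{\sqrt\pi}\Bigl(\frac18-\frac1{\lambda T}\Bigr).\tag{20}$$

By (19), $\limsup_{T\to\infty}\Delta(h_{\lambda,T})>0$ for every $\lambda\in\mathcal N$, as required. Together with Theorem 4, this shows that the sets of frequencies on which a single noise satisfying **N1**–**N4** can destroy asymptotic normality are exactly the Lebesgue null sets.

The construction has two further consequences.

First, the point $0$ may be added to $\mathcal N$. For $\lambda=0$ the same computation gives the lower bound $1/(4\sqrt\pi)$ in place of (20). So even the l.s.e. of a constant mean, $a(t,\tau)=\tau$, need not be asymptotically normal under **N1**–**N4**. In particular, **R3** cannot be omitted from Theorem 3.

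Second, let $a_k\in2^{-k}\mathbb Z_+$, $k\ge1$, be any numbers with $\sum a_k\le1$. Partition $[0,\infty)$, up to a null set, into dyadic intervals so that $[1,2)$ contains at least $2^ka_k$ of length $2^{-k}$ for each $k$. Use this family with $F_\omega=\omega$. Here $d_0=1$, and we take $g_k=2^{-k/2}\mathbf 1_{[0,2^k]}$ and $K=3$ in Corollary 1. Then (19) and (20) give

$$\int\Delta_k^p(\lambda)\,d\lambda\ge c(p)\,a_k$$

for all large $k$. Thus the series (12) always converges, but no rate of decay of its terms is valid for all noises.
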